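\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\title{Bi-Level Online Control without Advertised Feasible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bi-level online control, a central controller issues setpoints, and local controllers project them onto time-varying convex sets, which they then advertise. This paper asks what is lost if the sets are never advertised, so that the central controller sees only the implemented setpoint and the cost function. For arbitrary sequences of sets in $\R^d$, we determine the minimax regret against the best fixed setpoint up to logarithmic factors. Over $T$ steps it is $T^{1/2}$ for $d=1$, $T^{3/5}$ for $d=2$, and $T^{1-1/d}$ for every $d\ge3$. Lipschitz bandit algorithms give only $T^{(d+1)/(d+2)}$. We apply the planar result to the active and reactive power setpoints of a fleet of inverters.
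\end{abstract}

\section{Introduction}

We consider the bi-level control framework of Bernstein \cite{bernstein}. At time $n$, a \emph{central controller} (CC) requests a setpoint $x_n$. A \emph{local controller} (LC) implements its Euclidean projection $y_n=P_{S_n}(x_n)$ onto the current feasible set $S_n$, and then advertises $S_n$. This advertisement is a demanding part of the protocol. The point $y_n$ can be read from a meter, whereas $S_n$ is an entire convex set that the device must describe and transmit at every step. We ask how much the advertisement is worth: \emph{how well can the CC do if all it ever sees of $S_n$ is the projection of its own request?}

We compare the CC with the best fixed request in hindsight, passed through the same LC. This is the dynamic regret of \cite{bernstein} for the comparators $P_{S_n}(x)$. Their path length can grow linearly in the horizon $T$, and then the bounds of \cite{bernstein,zinkevich,ader} are vacuous. The benchmark is a convex analogue of the best ranking of sleeping experts \cite{sleeping}.

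The loss $x\mapsto F_n(P_{S_n}(x))$ induced by a cost $F_n$ is Lipschitz, but it need not be convex even when $F_n$ is linear. With advertisements, the CC learns this loss in full, and exponential weights on a grid has regret $O(\sqrt{T\log T})$. Without them, the best general guarantee we know of for $d\ge2$ is that of Lipschitz bandits \cite{kleinberg,ksu,chaining}. We determine the optimal exponent of $T$ in every dimension:
\begin{center}
\begin{tabular}{l|cccc}
 & $d=1$ & $d=2$ & $d=3$ & $d\ge4$\\ \hline
Lipschitz bandits & $2/3$ & $3/4$ & $4/5$ & $1-1/(d+2)$\\
No advertisements (Theorems \ref{thm:upper} and \ref{thm:lower}) & $1/2$ & $3/5$ & $2/3$ & $1-1/d$\\
Advertisements & $1/2$ & $1/2$ & $1/2$ & $1/2$
\end{tabular}
\end{center}
A measurement determines the outcome of the requests on one normal ray of $S_n$. Treating the rays as the arms of a $(d-1)$-dimensional bandit suggests the exponent $d/(d+1)$. The true exponent is smaller for every $d\ge2$. In the plane, the reason is that normal rays cannot cross. In higher dimensions, the reason is that $P_{S_n}$ is a gradient field whose divergence can be estimated from one random request.

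The case $d=1$ is a routine instance of learning with side observations \cite{mannor}, and is close to the one-sided feedback of \cite{chaining}. Multidimensional censoring has been studied when each coordinate is censored separately (e.g., \cite{bachoc}). Pineci and Xu \cite{pineci} project a target onto a changing convex set in inventory control, where the set is observed before acting. We are not aware of earlier regret bounds that exploit projections onto unknown, arbitrarily varying convex sets.

Several of our tools are borrowed. Exponential weights with optimistically biased estimates is from \cite{auer}, and the least-squares estimator in Section \ref{sec:high} is that of linear bandits \cite{dani}. Inverting the local Steiner formula \cite{federer} is an established way to compute curvature measures \cite{chazal,hug}. The divergence-free matrix in Lemma \ref{lem:mean} is the first Newton tensor \cite{reilly}. Lemma \ref{lem:soft} was suggested by $\varepsilon$-nets for half-planes \cite{haussler}.

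Section \ref{sec:frame} describes the protocol. Section \ref{sec:opc} gives the algorithm and bounds its regret, and Section \ref{sec:lower} proves the matching lower bound. Section \ref{sec:app} treats a fleet of inverters, and Section \ref{sec:conc} lists the questions left open.

\section{Control Framework without Advertisements}\label{sec:frame}

Let $X=[-1,1]^d$, and let $|\cdot|$ be the Euclidean norm. At step $n$, the feasible set is $S_n\subseteq X$ and the objective is $F_n:\R^d\to\R$. Several LCs can be treated as one by taking the product of their sets. The interaction is given in Algorithm \ref{alg:inter}.

\begin{algorithm}[h]
\caption{Interaction at step $n=1,\dots,T$}\label{alg:inter}
\begin{enumerate}[(a)]
\item The CC sends a request $x_n\in\R^d$, which may be random.
\item The LC implements $y_n=P_{S_n}(x_n)$, at cost $F_n(y_n)$.
\item The CC learns the point $y_n$ and the function $F_n$. The set $S_n$ is not revealed.
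\end{enumerate}
\end{algorithm}

Steps (a) and (b), and the knowledge of $F_n$, follow \cite{bernstein}. As there is no advertised set, requests are not confined to one. The implemented setpoint is always locally feasible. Unlike \cite{bernstein}, we take $y_n$ to be measured exactly, and we impose no further system-wide hard constraints.

\section{Online Probing Control}\label{sec:opc}

Let $\delta\le1/4$ be a power of two, and let $Z$ be the set of centers of the cubes of side $\delta$ that tile $X$. The Online Probing Control (OPC) algorithm repeats two steps:
\begin{enumerate}[(i)]
\item It draws $x_n$ from a perturbation of the distribution $p_n(z)\propto\exp\bigl(-\eta\sum_{k<n}\hat\ell_k(z)\bigr)$ on $Z$.
\item For every $z\in Z$, it forms an estimate $\hat\ell_n(z)$ of $\ell_n(z):=F_n(P_{S_n}(z))$.
\end{enumerate}
The perturbation and the estimate depend on $d$ and are specified in Sections \ref{sec:line}--\ref{sec:high}.

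\begin{assumption}\label{asm:sets}
The sets $S_n\subseteq X$ are nonempty, compact and convex. The sequence $(S_n,F_n)$ is fixed in advance and is otherwise arbitrary.
\end{assumption}

\begin{assumption}\label{asm:cost}
Each $F_n$ is $1$-Lipschitz. If $d\ge3$, it also has a $\lambda$-Lipschitz gradient. Convexity is not required.
\end{assumption}

\begin{definition}[Setpoint regret]
The setpoint regret of a controller is
\[
R_T:=\E\sum_{n=1}^TF_n(y_n)-\min_{x\in X}\sum_{n=1}^TF_n(P_{S_n}(x)).
\]
\end{definition}

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $\lambda$ and may change from line to line. Put
\[
\gamma_1=\tfrac12,\qquad\gamma_2=\tfrac35,\qquad\gamma_d=1-\tfrac1d\quad(d\ge3).
\]

\begin{thm}\label{thm:upper}
Under Assumptions \ref{asm:sets} and \ref{asm:cost}, for every $d\ge1$ and $T\ge2$, OPC with suitable $\delta$ and $\eta$ satisfies
\[
R_T\le C\,T^{\gamma_d}\log^2T.
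\]
\end{thm}

The proof occupies Sections \ref{sec:line}--\ref{sec:high}. We may assume that $T$ is large and that $F_n(0)=0$, so $|\ell_n|\le\sqrt d$. Put $L:=2\log|Z|$, which will be $O(\log T)$. When discussing one step, we drop the index $n$, write $P=P_{S_n}$, and take expectations over the randomness of that step only.

\begin{lem}\label{lem:hedge}
Suppose that at every step, for all $z\in Z$,
\begin{equation}\label{eq:cond}
\eta\hat\ell(z)\ge-1,\qquad
\E\hat\ell(z)\le\ell(z)+\beta,\qquad
\E\Bigl[F(y)-\sum_Zp\hat\ell+\eta\sum_Zp\hat\ell^{\,2}\Bigr]\le\beta .
\end{equation}
Then $R_T\le L/\eta+(2\beta+\sqrt d\,\delta)T$.
\end{lem}

\begin{proof}
Since $e^{-u}\le1-u+u^2$ for $u\ge-1$, the usual potential argument \cite{auer} gives, for each $z\in Z$,
\[
\sum_n\sum_Zp_n\hat\ell_n-\sum_n\hat\ell_n(z)\le\frac{\log|Z|}\eta+\eta\sum_n\sum_Zp_n\hat\ell_n^{\,2}.
\]
Take expectations and apply \eqref{eq:cond}. Each $\ell_n$ is $1$-Lipschitz, so passing from $Z$ to $X$ costs at most $\sqrt d\,\delta T$.
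\end{proof}

\subsection{Setpoints on the Line}\label{sec:line}

Draw $x$ from the distribution $q$ that adds mass $\delta$ at each of the two extreme grid points to $(1-2\delta)p$. If $x=y$, put $\hat\ell=F$. Otherwise, let $H$ be the open half-line from $y$ through $x$, and put
\[
\hat\ell(z)=F(z)+\bigl(F(y)-F(z)\bigr)\mathbf1[z\in H]/q(H).
\]
The set $H$ is one of the two components of $\R\setminus S$. Hence $\hat\ell$ is unbiased, $|\hat\ell|\le3/\delta$, and $\E\sum p\hat\ell^{\,2}\le C$. Lemma \ref{lem:hedge} applies with $\eta=\delta/3$ and $\beta=C\delta$, and $\delta\asymp T^{-1/2}$ gives the theorem for $d=1$.

\subsection{Setpoints in the Plane}\label{sec:plane}

We sweep a normal ray around $S$ and write $\ell(z)$ as a sum of two terms. One is supported on the rays through grid points, and is estimated from ordinary requests. The other is an integral along the boundary with a small integrand, and is estimated from occasional probes.

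\paragraph{Integrals along the boundary.}
Let $\Gamma(t)$ be the counterclockwise arc-length parametrization of the closed curve $\{x:\dist(x,S)=1\}$. Put $y(t)=P\Gamma(t)$ and $\nu(t)=\Gamma(t)-y(t)$. Then $\Gamma'=\nu^\perp$, the counterclockwise rotation of the unit vector $\nu$ by a right angle. Both $y$ and $\nu$ are $1$-Lipschitz, and $\nu'\perp\nu$. Hence, for almost every $t$,
\[
y'=a\nu^\perp,\qquad\nu'=(1-a)\nu^\perp,\qquad a=a(t)\in[0,1].
\]
The map $(t,r)\mapsto y(t)+r\nu(t)$, $r>0$, is a bijection onto $\R^2\setminus S$ with Jacobian $a+r(1-a)$. The function $\omega(r)=(4-6r)\mathbf1[0<r\le1]$ satisfies $\int\omega=1$ and $\int r\omega=0$.

For a Lipschitz function $G$, let $\partial G(y;v)=\limsup_{u\downarrow0}(G(y+uv)-G(y))/u$. Then $(G\circ y)'=a\,\partial G(y;\nu^\perp)$ almost everywhere. By the area formula, for every bounded Borel function $\Phi$,
\begin{equation}\label{eq:probe}
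\int_{\R^2\setminus S}\omega(r)\,\Phi(y,\nu)\,\partial G(y;\nu^\perp)\,dx=\oint\Phi(y(t),\nu(t))\,dG(y(t)).
\end{equation}
On the left, $y=Px$, $r=|x-y|$ and $\nu=(x-y)/r$. All three are known to the CC after it requests $x$.

\paragraph{Smoothing the cuts.}
Consider the closed dyadic subsquares $Q$ of $X$ with side $s_Q\in[\delta,1]$. They form at most $L$ levels. Each grid point lies in the interior of one square per level.

Fix $Q$, let $\mu=p(\cdot\mid Q)$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Let $\cC\subseteq\{0,1\}^{Z\cap Q}$ be the set of indicators of half-planes, restricted to $Z\cap Q$. Half-planes cut out at most $N^2-N+2$ subsets of $N$ points, so $\log|\cC|\le L$. Write $D(\sigma,\tau)=\sum\mu|\sigma-\tau|$, and write $\mathbf0,\mathbf1$ for the constant vectors.

\begin{lem}\label{lem:soft}
For each $m\ge1$ there is a map $h:\cC\to[-2,2]^{Z\cap Q}$, computable from $\mu$, such that $h(\mathbf0)=\mathbf0$, $h(\mathbf1)=\mathbf1$, and for all $\sigma,\sigma'\in\cC$,
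\begin{gather*}
\|h(\sigma)-\sigma\|^2\le4L/m,\\
\|h(\sigma)-h(\sigma')\|^2\le CLm\,D(\sigma,\sigma')^2,\qquad
\|h(\sigma)-h(\sigma')\|_\infty\le Cm\,D(\sigma,\sigma').
\end{gather*}
\end{lem}

\begin{proof}
For $\sigma\in[0,1]^{Z\cap Q}$, draw $\tau\in\cC$ with probability proportional to $e^{-mD(\sigma,\tau)}$, and let $h_0(\sigma)=\E_\sigma\tau$. The entropy of $\tau$ is at most $L$, so
\begin{equation}\label{eq:gibbs}
\E_\sigma D(\sigma,\tau)\le\min_{\tau'\in\cC}D(\sigma,\tau')+L/m.
\end{equation}
For binary vectors, $D(\sigma,\tau)=\|\sigma-\tau\|^2$. Thus $\|h_0(\sigma)-\sigma\|^2\le L/m$ for $\sigma\in\cC$.

Let $\sigma,\sigma'\in\cC$, $D_0=D(\sigma,\sigma')$ and $\sigma_u=(1-u)\sigma+u\sigma'$. The function $u\mapsto D(\sigma_u,\tau)$ is affine on $[0,1]$, with a slope $\dot D(\tau)\in[-D_0,D_0]$, and
\[
\tfrac{d}{du}h_0(\sigma_u)=-m\operatorname{Cov}_{\sigma_u}\bigl(\tau,\dot D(\tau)\bigr).
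\]
Each coordinate is at most $mD_0$ in absolute value. By Cauchy--Schwarz and \eqref{eq:gibbs}, the squared norm is at most
\[
m^2D_0^2\,\E_{\sigma_u}\|\tau-\sigma\|^2\le m^2D_0^2(2D_0+L/m).
\]
If $D_0\le L/m$, this gives $\|h_0(\sigma)-h_0(\sigma')\|^2\le3LmD_0^2$. If $D_0>L/m$, the triangle inequality gives $\|h_0(\sigma)-h_0(\sigma')\|^2\le9D_0\le9mD_0^2$. Finally, with $\bar\sigma=\sum\mu\sigma$, put
\[
h(\sigma)=h_0(\sigma)-(1-\bar\sigma)h_0(\mathbf0)+\bar\sigma(\mathbf1-h_0(\mathbf1)).
\]
The correction has norm at most $\sqrt{L/m}$. Its coordinates lie in $[-1,1]$ and change by at most $2D_0$ between $\sigma$ and $\sigma'$.
\end{proof}

\paragraph{The sweep.}
For a point $y$ and a unit vector $\nu$, define the ray $\rho=\{y+r\nu:r>0\}$ and the two cuts
\[
\sigma^-(z)=\mathbf1[\ip{z-y}{\nu^\perp}<0],\qquad\sigma^+(z)=\mathbf1[\ip{z-y}{\nu^\perp}\le0].
\]
Call $(y,\nu)$ \emph{active} for $Q$ if $y\notin Q$ and $\rho$ meets the interior of $Q$. If $y\notin Q$ and $\rho$ meets $Q$, then by convexity the rest of the line $y+\R\nu$ misses $Q$. So for an active pair,
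\begin{equation}\label{eq:raymass}
D(\sigma^+,\sigma^-)=p(\rho\cap Q)/p(Q).
\end{equation}
We call $t$ active if $(y(t),\nu(t))$ is active, and denote its cuts by $\sigma_t^\pm$.

\begin{lem}\label{lem:sweep}
If $G$ is Lipschitz and vanishes on $Q$, then for every $z\in Z\cap Q$,
\[
G(Pz)=\sum_{t\text{ active}}G(y(t))\,[h(\sigma_t^+)-h(\sigma_t^-)](z)+\int_{t\text{ active}}[h(\sigma_t^+)-\sigma_t^+](z)\,dG(y(t)).
\]
\end{lem}

\begin{proof}
For $z'\in Z\cap Q$, the function $\ip{z'-y(t)}{\nu(t)^\perp}$ has derivative $-a-(1-a)\ip{z'-y}{\nu}$. If the function vanishes at an active $t$, then $z'$ lies on the ray of $t$, and the function is strictly decreasing nearby. This happens for exactly one active $t$ if $Pz'\notin Q$, and for none if $Pz'\in Q$. Hence, on the active set, $\sigma_t^+$ is locally constant except for finitely many jumps from $\sigma_t^-$ to $\sigma_t^+$. Since $G$ vanishes on $Q$, we also get
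\begin{equation}\label{eq:jump}
\sum_{t\text{ active}}G(y(t))\,[\sigma_t^+-\sigma_t^-](z)=G(Pz).
\end{equation}

The active set is open. We claim that $\varphi(t)=G(y(t))[h(\sigma_t^+)-\sigma_t^+](z)$ tends to zero at each endpoint $t_1$ of a maximal active arc. If $y(t_1)\in Q$, the first factor tends to zero. Otherwise, the ray of $t_1$ meets $Q$ but not its interior. Then the whole line misses the interior, so $\sigma_t^+\in\{\mathbf0,\mathbf1\}$ near $t_1$, and the second factor vanishes.

Thus the total increment of $\varphi$ over each arc is zero. The same holds by periodicity if every $t$ is active. Split the increments into jumps and continuous parts, sum over the arcs, and use \eqref{eq:jump}.
\end{proof}

\paragraph{The controller.}
Let $Q^+$ be the dyadic parent of $Q$, and put $G_Q=F\circ P_{Q^+}-F\circ P_Q$. This function is $2$-Lipschitz, vanishes on $Q$, and satisfies $|G_Q|\le\sqrt2s_Q$. By telescoping,
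\begin{equation}\label{eq:tele}
\Bigl|\ell(z)-F(z)-\sum_{Q\ni z}G_Q(Pz)\Bigr|\le\delta\qquad(z\in Z).
\end{equation}

With probability $1-\delta$ the step is \emph{ordinary}, and $x\sim p$. With probability $\delta$ it is a \emph{probe}, and $x$ is uniform on $[-2,2]^2$. If $x\ne y$, the CC computes $r=|x-y|$ and $\nu=(x-y)/r$. For each $Q$ for which $(y,\nu)$ is active, it forms the vector
\[
\hat G_Q=\begin{cases}
\dfrac{G_Q(y)\,[h(\sigma^+)-h(\sigma^-)]}{(1-\delta)\,p(\rho\cap Q)}&\text{on an ordinary step with }x\in Q,\\[3mm]
\dfrac{16}{\delta}\,\omega(r)\,\partial G_Q(y;\nu^\perp)\,[h(\sigma^+)-\sigma^+]&\text{on a probe.}
\end{cases}
\]
In all other cases, $\hat G_Q=0$. The first line is unbiased for the sum in Lemma \ref{lem:sweep}. By \eqref{eq:probe}, the second is unbiased for the integral. Hence $\E\hat G_Q(z)=G_Q(Pz)$.

The two lines are used with probability at most $p(Q)$ and $\delta$, respectively. Lemma \ref{lem:soft} and \eqref{eq:raymass} therefore give
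\begin{equation}\label{eq:var2}
\|\hat G_Q\|_\infty\le C\Bigl(\frac{ms_Q}{p(Q)}+\frac1\delta\Bigr),\qquad
\E\sum_{Z\cap Q}p\,\hat G_Q^2\le CL\Bigl(ms_Q^2+\frac{p(Q)}{m\delta}\Bigr).
\end{equation}
Over one level, $\sum s_Q^2=4$ and $\sum p(Q)=1$. We balance the two variance terms by taking $m=\delta^{-1/2}$.

To bound the range, replace $\hat G_Q$ by the constant $-\sqrt2s_Q$ whenever $p(Q)<\delta s_Q$. This can only lower the mean. It lowers the $p$-weighted mean by at most $\sum_Q2\sqrt2\,\delta s_Q^2\le C\delta$ per level. Now put $\hat\ell(z)=F(z)+\sum_{Q\ni z}\hat G_Q(z)$. By \eqref{eq:tele}, \eqref{eq:var2} and Cauchy--Schwarz over the levels,
\[
\E\hat\ell\le\ell+\delta,\quad\sum p(\ell-\E\hat\ell)\le CL\delta,\quad|\hat\ell|\le CL\delta^{-3/2},\quad\E\sum p\hat\ell^{\,2}\le CL^3\delta^{-1/2}.
\]
Also $\E F(y)\le\sum p\ell+C\delta$. So \eqref{eq:cond} holds with $\eta=c\delta^{3/2}/L$ and $\beta=CL^2\delta$, and $R_T\le CL^2(\delta^{-3/2}+\delta T)$. Taking $\delta\asymp T^{-2/5}$ proves the theorem for $d=2$.

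\subsection{Setpoints in Dimension Three and Higher}\label{sec:high}

The CC can replace each $F_n$ by a mollification within $1/T$ of it. This changes the regret by at most $2$, so we assume that $F$ is smooth.

\paragraph{Estimating the divergence.}
Suppose first that $S$ is a polytope. Near almost every $x$, the map $P$ is the orthogonal projection onto the affine hull of a face. Let $k(x)$ be the dimension of that face. Then $M(x)=\nabla P(x)$ is an orthogonal projector of rank $k(x)$, and $\operatorname{div}P=k$.

The CC does not see $k(x)$, but it can move a request along its own ray. For $\theta>0$, put
\[
\cR_\theta x=Px+\theta(x-Px).
\]
This map preserves $P$ and has inverse $\cR_{1/\theta}$. Up to a null set, $\{x:k(x)=j\}$ is a union of orthogonal sums of a $j$-dimensional face and its normal cone. So $\cR_\theta$ maps this set onto itself with Jacobian $\theta^{d-j}$. Distinct powers of $\theta$ are linearly independent, so we can fix continuous functions $\omega_0,\dots,\omega_d$ with
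\[
\int_{1/2}^1\omega_k(\theta)\,\theta^{j-d}\,d\theta=\mathbf1[j=k]\qquad(0\le j,k\le d).
\]
For bounded Borel functions $\Phi_0,\dots,\Phi_d$ of bounded support, a change of variables gives
\begin{equation}\label{eq:steiner}
\int\sum_{k=0}^d\int_{1/2}^1\omega_k(\theta)\,\Phi_k(\cR_\theta x,Px)\,d\theta\,dx=\int\Phi_{k(x)}(x,Px)\,dx.
\end{equation}

Let $\kappa$ be a smooth radial probability density supported in the unit ball, and let $\kappa_\delta=\delta^{-d}\kappa(\cdot/\delta)$. Let $w$ be the solution of $\Delta w=\kappa_\delta-\kappa$ that decays at infinity. By Newton's shell theorem, $w$ vanishes outside the unit ball. By scaling,
\begin{equation}\label{eq:w}
|\nabla^jw(x)|\le C(\delta+|x|)^{2-d-j},\qquad j=0,1,2.
\end{equation}
For $z\in Z$ and $y\in X$, define
\begin{align*}
\Phi_k^z(x,y)&=\kappa(x-z)F(y)-k\ip{\nabla w(x-z)}{\nabla F(y)}-w(x-z)\,E_k(x,y),\\
A_z(x,y)&=\sum_{k=0}^d\int_{1/2}^1\omega_k(\theta)\,\Phi_k^z\bigl(y+\theta(x-y),y\bigr)\,d\theta .
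\end{align*}
If $d\ge4$, we take all $E_k=0$. If $d=3$, we take
\[
E_0=E_1=0,\qquad E_2=\Delta F(y)-\ip{\nu}{\nabla^2F(y)\nu},\qquad E_3=2\Delta F(y),
\]
where $\nu=(x-y)/|x-y|$, and $\nu=0$ if $x=y$. Finally, tile $X$ by \emph{blocks}, which are dyadic cubes with a common side in $[\sqrt\delta,2\sqrt\delta)$.

\begin{lem}\label{lem:mean}
For any nonempty compact convex $S\subseteq X$, let $g(z)=\int A_z(x,Px)\,dx$. If $d=3$, then $|\ell-g|\le\delta$ on $Z$. If $d\ge4$, then on the grid points of each block, $\ell-g$ is within $CL\delta$ of an affine function.
\end{lem}

\begin{proof}
Let $S$ be a polytope. The map $P$ is the gradient of $\frac12|x|^2-\frac12\dist(x,S)^2$. For any smooth gradient field with Jacobian $M$, the matrix $(\tr M)I-M$ is divergence-free. Apply this to mollifications of $P$, whose Jacobians converge boundedly almost everywhere. In the sense of distributions, we obtain
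\[
\operatorname{div}\bigl[(kI-M)\nabla F(P)\bigr]=\tr\bigl[(kI-M)\nabla^2F(P)M\bigr]=(k-1)\tr\bigl[M\nabla^2F(P)\bigr]=:E.
\]
Since $\nabla\ell=M\nabla F(P)$, this says that $\Delta\ell=\operatorname{div}[k\nabla F(P)]-E$. Testing against $w(\cdot-z)$ gives
\[
(\kappa_\delta*\ell)(z)=\int\Bigl[\kappa(x-z)F(Px)-k(x)\ip{\nabla w(x-z)}{\nabla F(Px)}\Bigr]dx-(w*E)(z).
\]
Note that $|\kappa_\delta*\ell-\ell|\le\delta$.

If $d=3$, then $M=0$, $I-\nu\nu^{\sf T}$ and $I$ for $k=0$, $2$ and $3$, respectively. Thus $E(x)=E_{k(x)}(x,Px)$, and \eqref{eq:steiner} gives $g=\kappa_\delta*\ell$. If $d\ge4$, then \eqref{eq:steiner} gives $g=\kappa_\delta*\ell+w*E$. Here $|E|\le C$, and $\int|\nabla^2w|\le CL$ by \eqref{eq:w}. So the Hessian of $w*E$ is bounded by $CL$, and Taylor's formula gives the claim.

For general $S$, take inscribed polytopes converging to $S$. Their projections converge pointwise to $P$, and each interior point of $S$ is eventually fixed by them. The function $A_z$ is bounded, has bounded support, and is continuous in $y$ where $y\ne x$. Since $\partial S$ is a null set, $g(z)$ and $\ell(z)$ converge. Both conclusions are closed conditions on finitely many values, so they pass to the limit.
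\end{proof}

\paragraph{The request.}
The CC sends $x=z_0+\xi$. Here $z_0\sim p$, and $\xi$ is independent of $z_0$ with density proportional to $(\delta+|\xi|)^{-d-1}$ on $\{|\xi|\le6\sqrt d\}$. This density is of order $\delta(\delta+|\xi|)^{-d-1}$, so $\E|\xi|\le CL\delta$. Let $q$ be the density of $x$, and put $\hat g(z)=A_z(x,y)/q(x)$.

\begin{lem}\label{lem:var}
We have $\E\hat g(z)=g(z)$ and $\E\hat g(z)^2\le V(z)$, where $V$ is computable from $p$ and satisfies $\sum pV\le CL^2\delta^{2-d}$.
\end{lem}

\begin{proof}
If $A_z(x,Px)\ne0$, then $|\cR_\theta x-z|\le1$ for some $\theta\in[1/2,1]$, and hence $|x-z|\le2+2\sqrt d$. Such an $x$ is within $6\sqrt d$ of every grid point. Thus $q(x)>0$, and $\hat g$ is unbiased.

Let $v=z-Pz$. The map $\cR_{1/\theta}$ is $3$-Lipschitz and sends $z$ to $z+(1/\theta-1)v$. Hence $|\cR_\theta x-z|\ge\frac13|x-z-(1/\theta-1)v|$. By \eqref{eq:w},
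\[
|A_z(x,Px)|\le CK(x),\qquad K(x):=\int_0^1(\delta+|x-z-uv|)^{1-d}\,du.
\]
The support is covered by $O(L)$ shells $\Omega_r=\{x:r\le\delta+|x-z|<2r\}$, with $r=\delta,2\delta,4\delta,\ldots\le C$. We claim that
\begin{equation}\label{eq:shell}
\int_{\Omega_r}K^2\le CL\delta^{3-d}/r.
\end{equation}
If $|v|\le r/2$, then $K\le Cr^{1-d}$ on $\Omega_r$, and the integral is at most $Cr^{2-d}\le C\delta^{3-d}/r$. Otherwise, let $b$ be the distance from $x$ to the line $z+\R v$. Integrating over the whole line gives $K\le Cr^{-1}(\delta+b)^{2-d}$. In cylindrical coordinates, the integral is then at most
\[
Cr^{-1}\int_0^{2r}(\delta+b)^{4-2d}\,b^{d-2}\,db\le CL\delta^{3-d}/r.
\]
This proves \eqref{eq:shell}.

Let $B(z,r)$ be the closed ball of radius $r$ about $z$. On the part of the support inside $\Omega_r$, we have $q\ge c\,\delta r^{-d-1}p(B(z,r))$. Therefore
\[
\E\hat g(z)^2=\int\frac{A_z(x,Px)^2}{q(x)}\,dx\le V(z):=CL\delta^{2-d}\sum_r\frac{r^d}{p(B(z,r))}.
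\]
Partitioning $X$ into at most $Cr^{-d}$ sets of diameter at most $r$ gives $\sum_zp(z)/p(B(z,r))\le Cr^{-d}$. Summing over $r$ completes the proof.
\end{proof}

\paragraph{The estimate.}
We next construct an estimate $\tilde\ell$, and functions $b,\tilde V$ computable from $p$, such that
\begin{equation}\label{eq:goal}
|\E\tilde\ell-\ell|\le b,\qquad\E\tilde\ell^{\,2}\le\tilde V,\qquad\sum pb\le CL\delta,\qquad\sum p\tilde V\le CL^2\delta^{2-d}.
\end{equation}
For $d=3$, Lemmas \ref{lem:mean} and \ref{lem:var} show that $\tilde\ell=\hat g$ works.

For $d\ge4$, we recover the missing affine parts by least squares. Let $\Pi$ be the orthogonal projection in $L^2(p)$ onto the functions that are affine on each block. Write $\Pi f(z)=\sum_{z'}H(z,z')p(z')f(z')$. For $z$ in a block $Q$, the function $H(z,\cdot)$ is supported in $Q$, and
\[
\sum_{z'}p(z')H(z,z')^2=H(z,z),\qquad|\Pi f(z)|^2\le H(z,z)\sum_Qpf^2,\qquad\sum_{z\in Q}p(z)H(z,z)\le d+1.
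\]
Put
\[
\tilde\ell(z)=\hat g(z)-\Pi\hat g(z)+H(z,z_0)F(y).
\]
Let $\bar\ell(z)=\E\ell(z+\xi)$, so that $|\bar\ell-\ell|\le CL\delta$. Then
\[
\E\tilde\ell-\ell=(I-\Pi)(g-\ell)+\Pi(\bar\ell-\ell).
\]
The operator $I-\Pi$ annihilates the affine parts in Lemma \ref{lem:mean}. So the first two bounds in \eqref{eq:goal} hold with
\[
b(z)=CL\delta\Bigl(1+\sqrt{H(z,z)\,p(Q)}\Bigr),\qquad
\tilde V(z)=C\Bigl[V(z)+H(z,z)\Bigl(1+\sum_QpV\Bigr)\Bigr].
\]
The third follows from Cauchy--Schwarz in each block. The fourth follows because the number of blocks is at most $C\delta^{-d/2}\le C\delta^{2-d}$.

Finally, for any $d\ge3$, let $\eta=\delta^{d-1}$ and $\tau=b+2\eta\tilde V$. If $\tau(z)>\sqrt d$, put $\hat\ell(z)=-\sqrt d$. Otherwise, obtain $\hat\ell(z)$ by clipping $\tilde\ell(z)$ to $[-\frac1{2\eta},\frac1{2\eta}]$ and subtracting $\tau(z)$. Clipping moves the mean by at most $2\eta\tilde V$. In both cases, for large $T$,
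\[
\ell-2\tau\le\E\hat\ell\le\ell,\qquad\E\hat\ell^{\,2}\le2\tilde V+2d,\qquad\eta\hat\ell\ge-1.
\]
Also $\E F(y)\le\sum p\ell+CL\delta$. So \eqref{eq:cond} holds with $\beta=CL^2\delta$, and $R_T\le CL^2(\delta^{1-d}+\delta T)$. Taking $\delta\asymp T^{-1/d}$ completes the proof of Theorem \ref{thm:upper}.\qed

\begin{rem}
Randomization is necessary, even with advertisements. Given a deterministic CC, let $S_n=[0,1]e_1$ and $F_n(y)=-\ip{e_1}{y}$ when $\ip{e_1}{x_n}\le0$. Otherwise, let $S_n=[-1,0]e_1$ and $F_n(y)=\ip{e_1}{y}$. The CC always pays $0$, while the requests $e_1$ and $-e_1$ together pay $-1$ per step. Hence $R_T\ge T/2$. This applies in particular to the gradient controller of \cite{bernstein}.
\end{rem}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{thm}\label{thm:lower}
For every $d\ge1$, $T\ge1$ and every controller in Algorithm \ref{alg:inter}, there is a sequence satisfying Assumptions \ref{asm:sets} and \ref{asm:cost}, with linear costs, on which $R_T\ge cT^{\gamma_d}$.
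\end{thm}

\begin{proof}
For $d=1$, take $S_n=X$ and $F_n(y)=\pm y$ with independent fair signs. Now let $d\ge2$. We place many small bumps on a random convex set and make one of them profitable. The bumps are hard to detect from a certain hyperplane, and we charge the CC for leaving that hyperplane.

\emph{Step 1: the sets.}
Write points of $\R^d$ as $(a,t)\in\R^{d-1}\times\R$, and call $a$ the horizontal part. Let $\alpha=1/100$ and $b=1/(8\sqrt d)$. Fix a smooth function $\phi$ supported in the unit ball $U\subset\R^{d-1}$, with $\phi(0)=0$, $\partial_1\phi(0)>0$, and $|\phi|,|\nabla\phi|,\|\nabla^2\phi\|\le1/2$. For small $s$, choose $N\ge cs^{1-d}$ disjoint closed balls $B_i=B(u_i,s)\subset[-b,b]^{d-1}$.

For $\sigma\in\{\pm1\}^N$ and $\zeta=(\zeta_0,\zeta_1)$ in the unit ball of $\R\times\R^{d-1}$, define on $U$
\[
W_\sigma(u)=\tfrac12|u|^2+\sum_i\sigma_is^2\phi\Bigl(\frac{u-u_i}s\Bigr),\qquad
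f(u)=\tfrac12+\alpha\bigl(\zeta_0+\ip{\zeta_1}{u}+W_\sigma(u)\bigr).
\]
Then $|f-\frac12|\le3\alpha$, $|\nabla f|\le3\alpha$ and $\frac\alpha2I\preceq\nabla^2f\preceq\frac{3\alpha}2I$. We build a convex set whose distance from $(u,0)$ is $f(u)$ for small $u$. Put
\[
\nu(v)=\bigl(v,\sqrt{1-|v|^2}\bigr),\qquad\nu_u=\nu(\nabla f(u)),\qquad Y(u)=(u,0)-f(u)\nu_u.
\]
Since $|\nu_u-\nu_{u'}|\le3\alpha|u-u'|$,
\begin{align}
\ip{Y(u')-Y(u)}{\nu_u}&=-\bigl[f(u')-f(u)-\ip{\nabla f(u)}{u'-u}\bigr]+\tfrac12f(u')|\nu_u-\nu_{u'}|^2\nonumber\\
&\le\bigl(-\tfrac\alpha4+\tfrac92\alpha^2\bigr)|u-u'|^2\le0.\label{eq:support}
\end{align}
The map $f\nabla f$ is bounded by $3\alpha$ and is $2\alpha$-Lipschitz. So for $|a|\le1/2$, the equation $u-f(u)\nabla f(u)=a$ has a unique solution $u(a)\in U$, which is continuous in $a$. Write $Y(u(a))=(a,\chi(a))$. Then $-1<\chi<0$, and $\chi$ is concave by \eqref{eq:support}. Define
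\[
S=S(\zeta,\sigma)=\{(a,t):|a|\le1/2,\ -1\le t\le\chi(a)\}\subset X.
\]
By \eqref{eq:support} again,
\begin{equation}\label{eq:proj}
P_S\bigl(Y(u)+r\nu_u\bigr)=Y(u)\qquad\text{for }|u|\le0.4,\ r\ge0.
\end{equation}
Let $\sigma$ be uniform. Let $\zeta$ be independent of $\sigma$ with density $\varrho^2$, where $\varrho\ge0$ is a fixed smooth function supported in the unit ball.

\emph{Step 2: a request feels at most one bump.}
Fix $x\in\R^d$, $\zeta$ and $\sigma$, and let $a$ be the horizontal part of $P_Sx$. If $u(a)\notin B_i$, then flipping $\sigma_i$ leaves $u(\cdot)$ and $\chi$ unchanged near $a$. It therefore leaves $S$ unchanged near $P_Sx$. A local minimizer of the distance to $x$ over a convex set is global, so $P_Sx$ is unchanged.

Hence at most one flip changes $P_Sx$. If the flip of $\sigma_i$ does, then by symmetry the parameter $u$ of the projection lies in $B_i$ both before and after the flip. The flip changes $f\nabla f$ by $O(s)$, so the horizontal part moves by at most $Cs$.

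Put $g_i(x)=-\E[\sigma_i\ip{e_1}{P_Sx}]$ and $x^i=(u_i,0)$. By \eqref{eq:proj}, $P_Sx^i=Y(u_i)$. Since $\phi(0)=0$, the value $f(u_i)$ does not depend on $\sigma$. We conclude that
\begin{equation}\label{eq:gain}
\sum_i|g_i(x)|\le Cs\quad\text{for all }x,\qquad g_i(x^i)=\alpha s\,\partial_1\phi(0)\,\E f(u_i)\ge cs.
\end{equation}

\emph{Step 3: the information in one measurement.}
Put $I(x)=\sum_i\E\bigl[\E[\sigma_i\mid P_Sx]^2\bigr]$. Let $\pi_\sigma$ be the density of $P_Sx$ given $\sigma$, with respect to a common dominating measure. For fixed $i$, let $\pi_\pm$ be its averages over $\{\sigma_i=\pm1\}$, and let $\sigma^i$ be $\sigma$ with the $i$th sign flipped. By joint convexity of the squared Hellinger distance,
\begin{equation}\label{eq:hell}
\E\bigl[\E[\sigma_i\mid P_Sx]^2\bigr]=\frac12\int\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}\le\int(\sqrt{\pi_+}-\sqrt{\pi_-})^2\le\E_\sigma\int(\sqrt{\pi_\sigma}-\sqrt{\pi_{\sigma^i}})^2.
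\end{equation}
The last integral is at most twice the probability, over $\zeta$, that the flip changes $P_Sx$. By Step 2, $I(x)\le2$ for all $x$.

We need a better bound when $x=(a,t)$ with $|a|,|t|\le1/4$. For $|v|<4\alpha$, put
\[
u_x(v)=a-tv/\sqrt{1-|v|^2}.
\]
Then $|u_x|\le0.4$ and $\|\nabla u_x\|\le2|t|$. The contraction $v\mapsto\nabla f(u_x(v))$ has a unique fixed point $v$, and $|v|\le3\alpha$. Put $u=u_x(v)$ and $r=f(u)$. Then
\[
x=Y(u)+\bigl(r+t/\sqrt{1-|v|^2}\bigr)\nu_u,
\]
and the coefficient of $\nu_u$ is positive. By \eqref{eq:proj}, $P_Sx=(u_x(v),0)-r\nu(v)$. This is a function of $(r,v)$ that does not involve $\sigma$. By data processing, it suffices to bound the Hellinger distances in \eqref{eq:hell} for the law of $(r,v)$.

We recover $\zeta=\Psi_\sigma(r,v)$ from
\[
\zeta_1=\frac v\alpha-\nabla W_\sigma(u_x(v)),\qquad
\zeta_0=\frac{r-1/2}\alpha-\ip{\zeta_1}{u_x(v)}-W_\sigma(u_x(v)).
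\]
The map $\Psi_\sigma$ is injective on $O=\{0<r<1,\ |v|<4\alpha\}$, because $\alpha\nabla W_\sigma\circ u_x$ is a contraction. Its Jacobian is
\[
J_\sigma=\alpha^{-d}\det\bigl(I_{d-1}-\alpha\nabla^2W_\sigma(u_x(v))\nabla u_x(v)\bigr)\in[c,C].
\]
So the square root of the density of $(r,v)$ on $O$ is $\varrho(\Psi_\sigma)\sqrt{J_\sigma}$. Flipping $\sigma_i$ changes it only where $u_x(v)\in B_i$. There, $\Psi_\sigma$ changes by $O(s)$ and $J_\sigma$ by $O(|t|)$. These regions are disjoint for different $i$, and $O$ is bounded. Thus $I(x)\le C(s^2+t^2)$.

Put $b_j=b$ for $j<d$, $b_d=0$, and
\[
\Lambda(x)=\frac1{2d}\sum_{j=1}^d\bigl(\min\{|\ip{e_j}{x}|,1\}-b_j\bigr)_+.
\]
Then $\Lambda(x^i)=0$. Also $\Lambda\ge c|t|$ on the region $|a|,|t|\le1/4$, and $\Lambda\ge c$ outside it. Our two bounds combine to
\begin{equation}\label{eq:info}
I(x)\le C\bigl(s^2+\Lambda(x)\bigr)\qquad\text{for all }x\in\R^d.
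\end{equation}

\emph{Step 4: the environments.}
Fix $\theta\in(0,1/2]$. In each of the environments $0,1,\dots,N$, the steps are independent and of two equally likely types. We may reveal the type to the CC after each step.
\begin{enumerate}[(i)]
\item Draw $j\in\{1,\dots,d\}$ and a sign $\epsilon$ uniformly. The set is the segment $\epsilon[b_j,1]e_j$, and the cost is $\epsilon\ip{e_j}{y}$.
\item The set is $S(\zeta,\sigma)$, and the cost is $\epsilon\ip{e_1}{y}$. In environment $0$, the signs $(\epsilon,\sigma)$ are uniform. In environment $i\ge1$, they have density $1+\theta\epsilon\sigma_i$ relative to the uniform law.
\end{enumerate}
Up to an additive constant, the mean cost of a request $x$ is $\Lambda(x)/2$ in environment $0$, and $(\Lambda(x)-\theta g_i(x))/2$ in environment $i$.

Let $R$ be the supremum of the controller's regret over all sequences that can arise. Let $\mathbb P_i$ be the law of the interaction in environment $i$. Comparing with the requests $x^i$ and using \eqref{eq:gain}, we get
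\begin{equation}\label{eq:two}
R\ge\frac12\E_0\sum_n\Lambda(x_n),\qquad R\ge\frac\theta2\Bigl(csT-\E_i\sum_n|g_i(x_n)|\Bigr).
\end{equation}
On a step of type (ii), the likelihood ratio of the observation is $1+\theta\epsilon\,\E[\sigma_i\mid P_Sx]$ at $x=x_n$. On a step of type (i), it is $1$. We have $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. The chain rule, \eqref{eq:info} and \eqref{eq:two} therefore give
\[
\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\theta^2\,\E_0\sum_nI(x_n)\le C\theta^2(s^2T+R).
\]
Average the second inequality of \eqref{eq:two} over $i$. Pinsker's inequality and \eqref{eq:gain} yield
\begin{equation}\label{eq:final}
R\ge\frac{\theta sT}2\Bigl[c-\frac CN-C\sqrt{\theta^2(s^2T+R)/N}\Bigr].
\end{equation}
If $d=2$, take $\theta=s=c_0T^{-1/5}$. If $d\ge3$, take $\theta=1/2$ and $s=c_0T^{-1/d}$. In both cases $\theta sT\asymp T^{\gamma_d}$, so we may assume $R\le\theta sT$. The quantity under the root is then at most $Cs^5T=Cc_0^5$ or $Cs^dT=Cc_0^d$, respectively. For small $c_0$, the bracket in \eqref{eq:final} is bounded below by a positive constant, which proves the theorem.
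\end{proof}

\section{Application to a Fleet of Inverters}\label{sec:app}

In the grid application of \cite{bernstein}, each of $J$ devices has a planar setpoint, consisting of active and reactive power. The objective adds a substation tracking term to the local costs. We normalize it per device:
\begin{equation}\label{eq:fleet}
F_n(y)=\frac1J\sum_{j=1}^JC_n^{(j)}(y(j))+\frac12\Bigl(\frac1J\sum_{j=1}^J\ip{w_n(j)}{y(j)}-b_n\Bigr)^2.
\end{equation}
Here each $C_n^{(j)}$ is $1$-Lipschitz, $|w_n(j)|\le1$ and $|b_n|\le1$. The sets $S_n(j)\subseteq[-1,1]^2$ satisfy Assumption \ref{asm:sets}.

Theorem \ref{thm:upper} applies with $d=2J$, but its rate is poor for a large fleet. Instead, let the CC run an independent copy of planar OPC for each device. Let $y^{j\to u}$ denote $y$ with its $j$th component replaced by $u$. After step $n$, copy $j$ is given the cost $u\mapsto\frac J4F_n(y_n^{j\to u})$. The work per step is linear in $J$ and polynomial in $T$, given values and directional derivatives of the costs.

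\begin{cor}
For an absolute constant $C$, this controller satisfies
\[
\frac{R_T}T\le C\,T^{-2/5}\log^2T+\frac4J .
\]
The term $4/J$ is absent if \eqref{eq:fleet} has no tracking term.
\end{cor}

\begin{proof}
The cost given to copy $j$ is $1$-Lipschitz on $[-1,1]^2$, which is the only region where planar OPC evaluates it. Given the past, this cost is independent of the current random draw of copy $j$. So the proof of Lemma \ref{lem:hedge} applies, conditionally on the cost, for each fixed comparator $x$. With $z_n=P_{S_n}(x)$, it gives
\[
\E\sum_n\bigl[F_n(y_n)-F_n(y_n^{j\to z_n(j)})\bigr]\le\frac CJ\,T^{3/5}\log^2T.
\]
Put $a_j=\ip{w_n(j)}{z_n(j)-y_n(j)}/J$, so that $a_j^2\le8/J^2$. Expanding the square in \eqref{eq:fleet} gives
\[
F_n(y_n)-F_n(z_n)=\sum_j\bigl[F_n(y_n)-F_n(y_n^{j\to z_n(j)})\bigr]+\frac12\sum_ja_j^2-\frac12\Bigl(\sum_ja_j\Bigr)^2.
\]
The last two terms come from the tracking term and total at most $4/J$. Summing over $n$ proves the claim.
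\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

We determined the minimax setpoint regret without advertised feasible sets, up to a factor $\log^2T$, in every fixed dimension. A scalar device loses at most logarithmic factors by not advertising. For a planar device the exponent rises from $1/2$ to $3/5$, and for $d\ge3$ it rises to $1-1/d$.

Our upper bounds use exact measurements, and the optimal dependence on a measurement error is open. So is the rate for nonsmooth costs when $d\ge3$. The lower bound uses sets with many independent small features, so faster rates may be possible for a known parametric family of devices. Finally, we do not know whether the term $4/J$ can be removed while keeping an exponent independent of the size of the fleet.

\end{document}
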